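# Dichotomies for Unweighted Manipulative Actions with Averaged Ties under Pure Scoring Rules with Subexponential Scores

Claude

*Autonomous unpublished manuscript*

## Abstract

We study unweighted elections in which voters may cast arbitrary weak orders and tied candidates share the points of their positions equally. We consider polynomial-time pure scoring rules in the nonunique winner model. For rules whose $m$-candidate scores are integers of at most $m^{1-\varepsilon}$ bits, for some $\varepsilon>0$, we prove that coalitional manipulation is in P for plurality and the trivial rule and is NP-complete for every other rule. In particular, veto and 2-approval become hard, and Borda stays hard. For total orders it has been conjectured that no manipulation dichotomy exists. With no bound on the scores, we also show that bribery and control by adding or deleting voters are NP-complete for every nontrivial rule.

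## 1 Introduction

A basic goal in the computational study of elections is to determine which scoring rules are hard to manipulate. For weighted voters with total orders, Hemaspaandra and Hemaspaandra [10] showed that only plurality and the trivial rule are easy. The unweighted case is less tidy. Borda is hard [2, 4], while every rule with a bounded number of distinct scores is easy [12]. Between these lie rules with small, slowly growing scores that have quasipolynomial algorithms. This led Hemaspaandra and Schnoor [12] to conjecture that there is no dichotomy.

Fitzsimmons and Hemaspaandra [6] asked how the complexity of manipulative actions changes when votes contain ties. They showed by examples that it can rise, fall, or stay the same. Their hardness results for manipulating scoring rules use weighted, single-peaked voters.

We address their question for unweighted voters and unrestricted weak orders. We use their *average* extension, under which every vote distributes the same number of points. Our main result is that ties produce a dichotomy with the same boundary as in the weighted case: **among pure scoring rules with subexponential integer scores, manipulation is NP-complete for all but plurality and the trivial rule.** This class includes the slowly growing rules behind the conjecture above. For bribery and voter control we classify all polynomial-time pure scoring rules.

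Hardness for total orders does not simply carry over, since ties give the manipulators more options. We use three reductions. The first needs a long run of equal scores, the second needs many intervals of prime length whose average score is not an integer, and the third needs a stretch of almost linear scores. A number-theoretic argument shows that every long vector of subexponential scores has one of these features.

Section 2 gives the definitions. Sections 3.1–3.4 contain the reductions, Section 3.5 combines them, and Section 3.6 treats bribery and control. Related work is in Section 4 and open problems are in Section 5.

## 2 Preliminaries

There are $m=n+1$ candidates, and we number the positions of a vote $0,\dots,n$. A *scoring rule* specifies for each $m$ a rational vector $s_0\ge\dots\ge s_n$, always assumed computable in time polynomial in $m$. The rule is *pure* if each vector arises from the previous one by inserting an entry [1].

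Positive affine maps do not change the winners. We therefore *normalize* each nonconstant vector to consist of integers with greatest common divisor 1 and $s_n=0$. The *gaps* are $g_j=s_j-s_{j+1}$. The vectors with $s_1=s_n$ are exactly those of plurality and of the trivial (constant) rule.

A *ballot* is a weak order, i.e., a ranked sequence of *blocks* of tied candidates. If a block occupies the interval of positions $I$, each of its members receives
$$\alpha(I)=\frac1{|I|}\sum_{j\in I}s_j .$$
The candidates with the highest total win. For example, under 2-approval the ballot $p>a\sim b\sim c$ gives one point to $p$ and $1/3$ to each other candidate.

We identify a ballot with the vector of scores it gives. This vector is the mean of the vectors of its *extensions*, the total orders that break its ties. Consequently, moving $p$ to the top, alone, does not lower $p$'s score or raise any other score. We call a ballot with $p$ alone at the top *plain*.

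### 2.1 Election Problems

All voters are unweighted, and all votes, old and new, may be arbitrary weak orders.

**Name:** $\mathcal E$-Manipulation
**Given:** Candidates, a collection $V$ of ballots, a preferred candidate $p$, and a number $k$ in unary.
**Question:** Can $k$ ballots be added to $V$ so that $p$ is an $\mathcal E$ winner?

In $\mathcal E$-Bribery we may instead replace at most $k$ ballots of $V$. In $\mathcal E$-CCDV we may delete at most $k$ ballots, and in $\mathcal E$-CCAV we may add at most $k$ ballots from a given pool. All four problems are in NP.

### 2.2 Computational Complexity

The following problems are NP-complete. See [7] for the first two and [3] for the third.

**Name:** Exact Cover by 3-Sets
**Given:** A set of $3k$ elements and a family $\mathcal S$ of 3-element subsets.
**Question:** Do $k$ members of $\mathcal S$ cover all elements?

**Name:** Unary Exact Packing (which contains 3-Partition)
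**Given:** Positive integers $a_1,\dots,a_d,r,B$ in unary, with $\sum a_j=rB$.
**Question:** Can the $a_j$ be split into $r$ groups of sum $B$?

**Name:** Triangle Decomposition
**Given:** A tripartite graph with $t$ edges between each two parts.
**Question:** Can its edges be partitioned into triangles?

We also use the prime number theorem and Linnik's theorem [15]. The latter says that every residue class coprime to $D$ contains a prime of size $D^{O(1)}$.

Our first reduction goes through an auxiliary problem.

**Name:** Uniform Sum
**Given:** A number $k$ in unary and rational *demands* $x_1,\dots,x_N$ with sum $k$.
**Question:** Are there nonempty sets $X_1,\dots,X_k\subseteq\{1,\dots,N\}$ with $\sum_i \mathbf 1_{X_i}/|X_i|=x$?

**Theorem 1.** *Uniform Sum is NP-hard, even if each demand is given as a sum of polynomially many fractions $1/L$ with $L\le N$.*

**Proof.** We reduce from Unary Exact Packing. Choose a prime $M$ with $2rB<M\le4rB$. Choose distinct, polynomially bounded primes $q_j$ with $a_jq_j\equiv1\pmod M$. These exist by Linnik's theorem, applied to distinct classes modulo $M^2$.

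Split $a_j/M$ into *pieces*: one piece $1/(q_jM)$ and $(a_jq_j-1)/M$ pieces $1/q_j$. List all pieces as $1/L_1,\dots,1/L_k$. Their sum is $\sigma=rB/M<1/2$.

The pieces can be split into $r$ groups of sum $B/M$ exactly when the packing instance is positive. One direction is immediate. For the other, suppose a group has $b_j\in\{0,1\}$ pieces $1/(q_jM)$ and $c_j$ pieces $1/q_j$. Then
$$\sum_j (b_j+c_jM)/q_j=B.$$
The primes are distinct, so each term is an integer. The $j$th term lies in $[0,a_j]$ and is congruent to $b_ja_j$ modulo $M$, so it equals $b_ja_j$. The groups therefore define a packing.

Now create one point $u$ of demand $\sigma$, $r$ *bins* of demand $B/M$, and, for each $i$, $L_i-2$ *private* points of demand $1/L_i$. The demands sum to $k$. Given a grouping of the pieces, we obtain a solution by letting $X_i$ consist of $u$, the bin of piece $i$, and the private points of $i$.

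Conversely, consider a solution. A set of size at most $L$ contains no private point of demand below $1/L$. Each set distributes total mass 1, and the nonprivate demand is $2\sigma<1$. Hence at most $|\{i:L_i\le L\}|$ sets have size at most $L$. After renumbering, $|X_i|\ge L_i$ for all $i$. Since
$$\sigma=x_u\le\sum_i1/|X_i|\le\sum_i1/L_i=\sigma,$$
each $X_i$ contains $u$ and has size $L_i$.

For each $i$, the points other than $u$ thus hold $L_i-1$ shares of value $1/L_i$. Regard these shares as loose items, and process the private points in turn. For a private point of demand $1/L$, some share of value $1/L$ remains. If another point holds it, exchange it for all the shares of the private point, which changes no total. Then delete the private point and that share. At the end, one share $1/L_i$ remains for each $i$, and these fill the bins exactly. ∎

## 3 Results

**Theorem 2.** *Let $\mathcal E$ be a scoring rule and let $\varepsilon>0$. Suppose that for all large $m$ we have $s_1>s_n$, and the normalized vector has either all entries at most $2^{m^{1-\varepsilon}}$ or at most $m^{1-\varepsilon}$ distinct entries. Then $\mathcal E$-Manipulation is NP-complete.*

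**Corollary 3.** *Let $\mathcal E$ be a pure scoring rule that meets one of these two size bounds for all large $m$. Then $\mathcal E$-Manipulation is in P if every vector is plurality or trivial, and is NP-complete otherwise.*

The corollary follows because all plain ballots are equivalent when $s_1=s_n$, and because inserting an entry preserves $s_1>s_n$. Through Section 3.5 we assume $s_1>s_n$.

### 3.1 Confining the Manipulators to a Window

Name the candidates $p,1,\dots,n$, and let $\mathrm{id}$ be the ballot $p>1>\dots>n$. A *window* is an interval $W=[l,r]\subseteq[1,n]$. A *$W$-ballot* is a weak order on the candidates in $W$, scored with $s_l,\dots,s_r$.

A number is *short* if it is given as a sum of polynomially many terms $\pm\alpha(I)$ with $I\subsetneq[1,n]$.

**Lemma 4.** *Let $c_a$, $a\in W$, be short, and put $E=\sum_{a\in W}(c_a-ks_a)$. Suppose that $E=0$, or that $1<l$, $r<n$, and $0<E<\frac12\min(g_{l-1},g_r)$. In polynomial time we can construct a manipulation instance with $k$ manipulators that is positive exactly when some $k$ $W$-ballots give each $a\in W$ at most $c_a$ points in total.*

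*If $E=0$, then in addition every nonmanipulator gives $p$ more than $s_n$, and adding any $k$ plain ballots gives $p$ exactly the mean score.*

When $E=0$, the bounds $c_a$ can only be met with equality.

**Proof.** Set $c_a=ks_a$ outside $W$, and then add $nE$ to $c_1$. Define $x_p=E$ and $x_a=E+ks_a-c_a$. The entries of $x$ are short and sum to zero. We construct $V$ with score vector $x-k\cdot\mathrm{id}$, up to a constant vector. Then $k$ plain ballots make $p$ win exactly when they give each $a$ at most $c_a$.

Let $I,J\subseteq[1,n]$ be disjoint intervals. Take a ballot with $a$ in a block at $I$ and $b$ in a block at $J$, and subtract the same ballot with $a$ and $b$ exchanged. The difference transfers $\alpha(I)-\alpha(J)$ from $b$ to $a$. Every $I\subsetneq[1,n]$ misses position $1$ or $n$, and $s_n=0$, so at most two such differences transfer $\alpha(I)$. Hence $x-k\cdot\mathrm{id}$ is a signed sum of polynomially many ballots. If $E=0$, all of them can be taken plain.

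To remove the minus signs, note that the $m$ cyclic relabelings of a ballot sum to a constant vector. So its negative can be replaced by the other $m-1$ relabelings.

For a plain ballot we use a different replacement. Let $T_a$ rank $a$ first and tie all others. The $n$ cyclic relabelings that fix $p$ sum to $nT_p$, and the sum of all $m$ ballots $T_a$ is constant. So we use the other $n-1$ relabelings and $n$ copies of each $T_a$ with $a\ne p$. These all give $p$ at least $\alpha([1,n])>s_n$. Together with $x_p=0=\sum x$, this proves the additional claims for $E=0$.

Suitable $W$-ballots give a successful manipulation when every other candidate is left in its position in $\mathrm{id}$.

Conversely, take a successful manipulation by plain ballots, and let $j\in\{l-1,r\}$. We claim that every extension of each ballot gives the set $Y=\{j+1,\dots,n\}$ the multiset of scores $s_{j+1},\dots,s_n$. This is trivial for $j\in\{0,n\}$. Otherwise, that multiset is the unique one of minimum sum, and the bounds on $Y$ exceed $k$ times this minimum by at most $E$. This settles the case $E=0$. If $E>0$ and some ballot does not rank $1,\dots,j$ strictly above $Y$, then at least half of its extensions exceed the minimum by at least $g_j$. This contradicts $E<g_j/2$.

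Every extension therefore gives $W$ the scores $s_l,\dots,s_r$, in the order in which it ranks $W$. Averaging over extensions, each ballot agrees on $W$ with the $W$-ballot it induces. ∎

### 3.2 Rules with a Run of Equal Scores

**Lemma 5.** *If $N<n$ and $N-1$ consecutive positions in $[1,n]$ have equal scores, then an $N$-point instance from Theorem 1 reduces in polynomial time to manipulation under $s$.*

**Proof.** Extend the run as far as possible within $[1,n]$. Since $s_1>s_n$, there is a window of $N$ positions whose scores all equal some $\beta$, except for a score $\beta+\gamma\ne\beta$ at one end. Its ballots are exactly the vectors $\beta\mathbf 1+\gamma\mathbf 1_X/|X|$, where $X$ is the block at that end. The numbers $c_a=k\beta+\gamma x_a$ are short, because $\gamma/L=\alpha(I)-\beta$ for an interval $I$ of length $L$. Apply Lemma 4 with $E=0$. ∎

### 3.3 Rules with Many Fractional Averages

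For a prime $q$, a *$q$-arc* is an interval of $q$ positions whose average score is not an integer. Denominators let us force prescribed sets of candidates to be tied.

**Lemma 6.** *Let $h\ge3t^2$ be an integer with $4h^2>n$. Suppose $[1,n-2h]$ contains three disjoint intervals, each containing $q$-arcs for at least $9tn/h$ primes $q\ge2h$. Then a Triangle Decomposition instance with $3t$ edges reduces in polynomial time to manipulation under $s$.*

**Proof.** We first find a window with many triples of disjoint arcs but no four disjoint arcs.

Initially all primes $q\ge2h$ are *live*, and we consider only arcs of live primes. For $y=h,2h,\dots$ up to $n-h$, greedily find a maximal collection of triples of disjoint arcs in $[1,y]$ such that different triples have no prime in common. If it has at least $3t$ triples, stop. Otherwise discard all its primes, after which $[1,y]$ contains no three disjoint arcs.

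The procedure must stop. If it did not, it would discard fewer than $9tn/h$ primes, and each of the three given intervals would still contain an arc after the last step.

When it stops, $[1,y-h]$ contains no three disjoint arcs. Arcs have length at least $2h$, so the window $W=[1,y+h]$ contains no four disjoint arcs.

From $3t$ of the triples found, form three families of $t$ arcs:

- $F_1$ consists of the first arcs of the $t$ triples whose first arcs end earliest.
- $F_2$ consists of the second arcs of the $t$ remaining triples whose second arcs end earliest.
- $F_3$ consists of the third arcs of the last $t$ triples.

These $3t$ arcs have distinct prime lengths. Every arc of $F_1$ precedes every arc of $F_2$, and every arc of $F_2$ precedes every arc of $F_3$. Two arcs of one family must meet, since otherwise there would be four disjoint arcs. As they are intervals, the arcs of each family have a common point. Fix one and call it the family's *hub*.

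Identify the three edge classes of the graph with $F_1,F_2,F_3$. Two arcs from different families *conflict* if their edges have no common vertex. Three arcs from different families form a triangle exactly when no two conflict.

For each of the at most $3t^2$ conflicts $\{I,J\}$, choose a *spare* candidate in $(y,y+h]$, a *partner* in $I$, and a partner in $J$. Choose all of these distinct and different from the hubs. This is possible because each family needs at most $2t^2$ partners.

For an arc $I$, modify $\mathrm{id}$ as follows. For each conflict involving $I$, exchange its spare with its partner in $I$. Then tie the positions in $I$. Let $A_I$ be the resulting block and $\delta_I$ the change in the score vector. The sets $A_I$ and $A_J$ meet whenever $I$ and $J$ conflict or belong to the same family. Apply Lemma 4 on $W$ with
$$k=t,\qquad c=t\cdot\mathrm{id}+\sum_I\delta_I,\qquad E=0.$$

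The modifications for the three arcs of a triangle involve disjoint sets of candidates and positions, so one ballot can carry out all three. A triangle decomposition thus gives $t$ ballots with sum $c$.

Conversely, suppose $t$ $W$-ballots sum to $c$. Call a block of one of them an *$I$-block* if the prime $q=|I|$ divides the reduced denominator of its score. For each $a\in A_I$ the denominator of $c_a$ is divisible by $q$, so $a$ lies in an $I$-block.

The length of an $I$-block is a multiple of $q$. Since $q^2>n$, its total score is not a multiple of $q$, so its positions contain a $q$-arc. Each ballot therefore has at most three such blocks. No block serves two different arcs, since the product of their lengths exceeds $n$.

There are $3t$ arcs and $t$ ballots. Hence each arc $I$ has exactly one $I$-block, this block contains $A_I$, and each ballot has exactly three such blocks. Blocks in one ballot are disjoint, so their three arcs come from different families and do not conflict. This gives a triangle decomposition. ∎

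### 3.4 Rules That Are Locally Close to Borda

The preceding reductions do not apply to Borda. If a block occupies ranks $i+1,\dots,j$ of a weak order, say that its members have *center* $(i+j)/2$.

**Name:** Center Sum
**Given:** Integers $x_1,\dots,x_N$ with sum $N^2$.
**Question:** Are there two weak orders on $\{1,\dots,N\}$ in which the two centers of each $a$ add up to $x_a$?

Ties allow numbers to be replaced by their averages. We therefore start from a matching problem that withstands both averaging and a bounded number of errors.

**Lemma 7.** *From a Triangle Decomposition instance in which every edge lies in a triangle, we can construct in polynomial time a graph on a set $A$ of $2h$ polynomially bounded positive integers, where an edge $\{a,a'\}$ has* color *$a+a'$, and an integer $\mu_b\ge0$ for each color $b$, such that:*

1. *$\sum_b\mu_b=h$ and $\sum_b\mu_bb=\sum A$.*
2. *If four vertices, repetitions allowed, sum to $2b$ for a color $b$, then they split into two edges of color $b$.*
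3. *No two vertices are both incident with the same two distinct colors.*
4. *If the instance is positive, some perfect matching has exactly $\mu_b$ edges of each color $b$. If some matching has exactly $\mu_b$ edges of color $b$ for all but at most $1088$ colors, the instance is positive.*

**Proof.** Take $1089$ disjoint copies of the tripartite graph, and call their edges *elements*. We first work in the free abelian group generated by the elements, a symbol $\theta_T$ for each triangle $T$, and symbols $\tau_1,\tau_2$. Put $\tau_3=-\tau_1-\tau_2$. For an element $e$ in the $i$th edge class, put $e'=e+\tau_i$.

For each triangle $T=(x,y,z)$, create a hexagon with first vertex $\theta_T$ and consecutive edge colors $x,y',z,x',y,z'$. It closes because $x+y+z=x'+y'+z'$. Set $\mu_e=1$, and let $\mu_{e'}$ be one less than the number of triangles containing $e$. Property 1 holds because the three classes have equal size.

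For property 2, the $\theta$ terms must cancel. So the four vertices form two pairs, each an edge or a long diagonal of a hexagon. Modulo 2 and ignoring the $\tau_i$, an edge sums to one element and a diagonal sums to $x+y+z$. Thus we have two edges belonging to the same element, or two diagonals of the same hexagon. Two different diagonals sum to some $e+e'$, which is not divisible by 2. A repeated diagonal is impossible because its sum is not a color. The same parity argument excludes edges of colors $e$ and $e'$, so both edges have color $b$.

For property 3, the colors at a vertex name two elements. These determine the triangle, and the colors then determine the vertex.

For property 4, the two perfect matchings of a hexagon use its unprimed and its primed colors, respectively. A decomposition gives the required matching by taking the unprimed colors exactly on its triangles. Conversely, some copy has no exceptional color. By counting, the matching is perfect on that copy's hexagons, and the unprimed hexagons give a decomposition.

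Finally, assign integers to the generators one at a time so that no nonzero combination of $\ell_1$-norm at most 70 becomes zero. Each step excludes polynomially many values. Vertices have norm at most 16 and colors at most 3, so all the properties survive. Adding a common constant makes the vertices positive. ∎

**Theorem 8.** *Center Sum is NP-hard.*

**Proof.** We reduce from Triangle Decomposition, where we may assume that every edge lies in a triangle. Apply Lemma 7, and put $\Lambda=100h$, $H=\Lambda\max A$, and $N=10H$. Create:

- a *vertex candidate* with target $\Lambda a$ for each $a\in A$;
- $\mu_b$ *color candidates* with target $2N+3h-\Lambda b$ for each color $b$;
- $N-3h$ *fillers* with target $N+h$.

By property 1 the targets sum to $N^2$.

Suppose $\{a_i,a_i'\}$, $1\le i\le h$, is a perfect matching with the required colors. Give its $i$th edge a color candidate of that color. Put $\rho_i=i-\frac12$, $\rho_i'=h-\rho_i$, $w_i=\Lambda a_i-\rho_i$, and $w_i'=\Lambda a_i'-\rho_i'$. We use total orders with the following centers.

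| | $a_i$ | $a_i'$ | color candidate $i$ |
|---|---|---|---|
| Order 1 | $w_i$ | $\rho_i'$ | $N+h-w_i'$ |
| Order 2 | $\rho_i$ | $w_i'$ | $N+h-w_i$ |

The map $w\mapsto N+h-w$ pairs the unused centers of the two orders. Assigning these pairs to the fillers meets all targets.

Conversely, suppose two weak orders meet the targets.

*Locations.* Lay the blocks of order 1 along $[0,N]$ as segments whose lengths are their sizes, so that their midpoints are their centers. Do the same for order 2 and reflect by $w\mapsto N+h-w$, obtaining a tiling of $[h,N+h]$.

A filler has the same midpoint in both tilings, which we call its *location*. The location of a vertex candidate is its midpoint in the first tiling. The location of a color candidate is its midpoint in the second. The targets force every nonfiller to have location at most $3H$, and to have midpoint greater than $3H$ in the other tiling.

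We call this picture *side 1*. Exchanging the roles of the two orders gives *side 2*. The locations on the two sides sum to $\Lambda a$ for vertex $a$, and to $\Lambda b-h$ for a candidate of color $b$.

*Sites.* Fix a side. Let $z_1<\dots<z_r$ be the filler locations that are at most $3H$, and put $z_0=-\infty$ and $z_{r+1}=\infty$. Partition the nonfillers into *sites*: $C_i$ contains those located at $z_i$, and $J_i$ those strictly between $z_i$ and $z_{i+1}$.

Let $y_i$ be the number of fillers located at or before $z_i$. There are only $3h$ nonfillers, so

$$\text{locations in }J_i\text{ lie in }y_i+[0,4h],\qquad z_i\in\tfrac12(y_{i-1}+y_i)+[0,4h].\tag{1}$$

For $1\le i\le r$, both tilings have a segment with midpoint $z_i$. Let $e_i$ be the right end of the first minus the right end of the second. Then $e_i+h$ is the number of vertex candidates minus the number of color candidates located at or before $z_i$. The segments are concentric, so their left ends differ by $-e_i$. Thus the same count strictly before $z_i$ is $-e_i+h$.

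Write $\operatorname{sur}$ for the number of vertex candidates minus the number of color candidates in a site. With $e_0=-h$ and $e_{r+1}=0$, we obtain

$$\operatorname{sur}(C_i)=2e_i,\qquad \operatorname{sur}(J_i)=-e_i-e_{i+1}.\tag{2}$$

*There are at most three strays.* A vertex candidate is *anchored* on a side if it lies in that side's $J_0$. By (1), none is anchored on both sides. Call it a *stray* if it is anchored on neither.

A vertex $a$ anchored on one side has location in $[\Lambda a-4h,\Lambda a]$ on the other. Hence each site other than $J_0$ contains at most one nonstray vertex.

Use primes for side 2, and let $\kappa$ be the number of strays. By (2), the two sides anchor at least $h-e_1$ and $h-e_1'$ vertices, so $\kappa\le e_1+e_1'$. At most one vertex lies in both $C_1$ and $C_1'$, because the vertex targets are distinct. Therefore
$$2\kappa\le2e_1+2e_1'\le 2+(\kappa+1),$$
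and $\kappa\le3$.

Each site other than $J_0$ thus has at most four vertices. By (2), $-6\le e_i\le2$ for $i\ge1$, and each such site has at most 16 color candidates. The site $J_0$ has at most $h+e_1'$ vertices, and so at most $e_1+e_1'\le4$ color candidates.

*Assigning vertices to color candidates.* For $i\ge1$, call $J_i$ *clean* if none of $C_i,J_i,C_{i+1}$ contains a stray. For $i\ge2$, call $C_i$ clean if $J_{i-1}$ and $J_i$ are clean. Each stray spoils at most five sites. Counting $J_0$ and $C_1$, at most 17 sites are not clean, and they contain at most 272 color candidates.

If $J_i$ is clean, then (2) gives $e_i,e_{i+1}\le0$ and

$$\#\{\text{color candidates in }J_i\}+|e_i|+|e_{i+1}|=\#\{\text{vertices in }J_i\}\le1.\tag{3}$$

Make the following assignments.

- If a clean $J_i$ contains a color candidate, assign it two copies of the vertex in $J_i$.
- If a clean $C_i$ contains a vertex, assign two copies of it to one color candidate of $C_i$.
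- A clean $C_i$ now has $2|e_i|\in\{0,2\}$ unassigned color candidates. If it has two, call them *mates*, and assign each one copy of the vertex in $J_{i-1}$ and one copy of the vertex in $J_i$.

By (3), these vertices exist, and each vertex is used in at most one such step. A vertex used on one side is anchored on the other, so the two sides use disjoint sets of vertices. By (1), a candidate assigned $a_1,a_2$ has location within $8h$ of $\Lambda(a_1+a_2)/2$.

*Recovering a matching.* Call a color candidate *complete* if it has an assignment on both sides. If it has color $b$ and is assigned $a_1,\dots,a_4$, then
$$\left|\Lambda b-h-\tfrac{\Lambda}{2}(a_1+a_2+a_3+a_4)\right|\le16h.$$
Since $\Lambda=100h$, the four vertices sum to $2b$. By property 2 they form two edges of color $b$. By property 3, complete mates have the same color.

At most 544 color candidates are incomplete, and each of these has at most one mate. Discard their colors and those of their mates, at most 1088 colors in all.

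Let $b$ be a remaining color. Every vertex assigned to a candidate of color $b$ occurs exactly twice in the assignments of that color, and in no other assignment. These vertices form a set of size $2\mu_b$ that is a union of edges of color $b$. Distinct edges of one color are disjoint, so there are exactly $\mu_b$ of them. Over all remaining colors these edges form a matching, and property 4 shows that the instance is positive. ∎

Call a window $[l,r]$ of length $N$ *almost linear* if $1<l$, $r<n$, $g_l>0$, and $|g_j-g_l|\le g_l/(10N^2)$ for $l-1\le j\le r$.

**Lemma 9.** *If $s$ has an almost linear window of length $N$, then an $N$-candidate instance from Theorem 8 reduces in polynomial time to manipulation under $s$ with two manipulators.*

**Proof.** Put $g=g_l$ and $\eta=\max_{l-1\le j\le r}|g_j-g|$. In a $W$-ballot, a candidate with center $u$ scores within $N\eta$ of $s_l-g(u-\frac12)$. Use the short bounds
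$$c_a=2s_l-g(x_a-1)+2N\eta.$$
Their excess satisfies $0\le E\le4N^2\eta\le0.4g$, and both boundary gaps are at least $0.9g$. So Lemma 4 applies.

A Center Sum solution meets the bounds. Conversely, if centers $u_a,v_a$ meet them, then $u_a+v_a\ge x_a-4N\eta/g>x_a-\frac12$. Centers are multiples of $\frac12$, so $u_a+v_a\ge x_a$. Both sides sum to $N^2$, which forces equality. ∎

### 3.5 One of the Three Cases Always Applies

**Lemma 10.** *Fix $0<\varepsilon\le\frac12$. Let $n$ be sufficiently large, let $s_0\le2^{m^{1-\varepsilon}}$, and let $t,N\le n^{\varepsilon/8}$. Then $[1,n]$ contains $\lfloor n/4\rfloor$ consecutive equal scores, or the hypothesis of Lemma 6 holds, or there is an almost linear window of length $N$.*

**Proof.** Put $Q=\lfloor n^{1-\varepsilon/2}\rfloor$ and $h=\lfloor Q/20\rfloor$. Consider the first three consecutive intervals of length $\lfloor n/4\rfloor$ in $[1,n]$. If each contains $q$-arcs for at least $\sqrt n$ primes $q\in[Q/10,Q]$, then the hypothesis of Lemma 6 holds, since $h=\Omega(n^{3/4})$ and $9tn/h=O(n^{5/16})$.

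Otherwise, one of these intervals, $Z$, has no $q$-arc for all but at most $\sqrt n$ of these primes. For each such $q$, subtracting the sums of adjacent intervals of length $q$ gives $s_{j+q}\equiv s_j\pmod q$ within $Z$. Let $\Delta$ be the forward difference operator. By the binomial theorem,
$$\Delta^qs_j\equiv s_{j+q}-s_j\equiv0\pmod q .$$
Thus $q$ divides $\Delta^Qs_j$ whenever $[j,j+Q]\subseteq Z$.

By the prime number theorem, the product of these primes is $e^{(0.9+o(1))Q}$. On the other hand,
$$|\Delta^Qs_j|\le2^Qs_0\le e^{(\ln2+o(1))Q}.$$
Since $\ln 2<0.9$, we have $\Delta^Qs_j=0$. So the gaps within $Z$ are the values of a polynomial $f$ of degree less than $Q$.

If $f=0$, the scores on $Z$ are equal. Otherwise, let $\zeta$ range over the complex roots of $f$, with multiplicity. For each root, $\sum_{j\in Z}\min(1,|j-\zeta|^{-1})=O(\log n)$. At least $n/10$ positions $j$ satisfy $[j-1,j+N]\subseteq Z$. By averaging, one of them has
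$$\lambda:=\sum_\zeta\min(1,|j-\zeta|^{-1})=O(n^{-\varepsilon/2}\log n).$$
As $\lambda<1$, no root is within distance 1 of $j$. In particular $g_j=f(j)>0$. For $|i|\le N$,
$$\left|\frac{f(j+i)}{f(j)}-1\right|=\left|\prod_\zeta\Bigl(1+\frac{i}{j-\zeta}\Bigr)-1\right|\le e^{N\lambda}-1\le\frac1{10N^2}.$$
So $[j,j+N-1]$ is almost linear. ∎

**Proof of Theorem 2.** We may assume $\varepsilon\le\frac12$. Given a Triangle Decomposition instance, compute equivalent instances of Uniform Sum and Center Sum by Theorems 1 and 8. Choose $n$ to be a sufficiently large fixed polynomial in their sizes, and compute $s$.

If $s$ has at most $m^{1-\varepsilon}$ distinct entries, it has a run long enough for Lemma 5. Otherwise, Lemma 10 shows that one of Lemmas 5, 6, and 9 applies. Their hypotheses can be tested in polynomial time, so we find one that applies and output its instance. ∎

The three reductions themselves need no size bound. For example, Dowdall's rule $s_j=1/(j+1)$ has almost linear windows of polynomial length near position $n/2$. So it is NP-complete to manipulate, even for two manipulators.

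### 3.6 Bribery and Control

**Theorem 11.** *Let $\mathcal E$ be any pure scoring rule. If all its vectors are constant, then $\mathcal E$-Bribery, $\mathcal E$-CCAV, and $\mathcal E$-CCDV are in P. Otherwise all three are NP-complete.*

**Proof.** The constant case is immediate. Otherwise all sufficiently long vectors are nonconstant, and we pad instances to be large.

A ballot with two blocks, the first of size four, is a fixed positive affine image of a 4-approval vote. CCAV and CCDV are NP-complete for 4-approval [11, 12, 14], which proves the control claims.

For bribery we may assume that exactly $k$ voters are bribed, since a bribed voter may keep the same ballot. By purity, one of the following cases holds for all large $m$.

*Case 1: plurality.* Take an Exact Cover instance with $\nu$ sets. For each set, create a voter whose top block is that set. Add $\nu$ plain ballots. Bring each element to score $\nu+k+\frac13$ with ballots whose top block consists of that element and two fresh candidates.

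After bribery $p$ has at most $\nu+k$ points. So if $p$ wins, all $3k$ elements occur in the top blocks of the $k$ bribed ballots, which then form an exact cover. Conversely, bribing an exact cover to cast plain ballots succeeds.

*Case 2: $s_1=s_{n-1}>s_n$.* Take the instance of Lemma 5, which has $E=0$, and add $k$ voters who rank $p$ alone last. A winner needs at least the mean score. By the last part of Lemma 4, $p$ can reach it only if precisely the added voters are bribed. The bribery instance is therefore equivalent to the manipulation instance.

*Case 3: $s_1>s_{n-1}$.* Take an Exact Cover instance on $\{1,\dots,3k\}$ with at least $k$ sets. Let the candidates be those of the ballot
$$\mathrm{id}:\quad p>a_1>b_1>\dots>a_{3k}>b_{3k}>z'>z,$$
and let $M$ consist of all candidates except $p$ and $z$. For a triple $S$, put
$$X_S=\{z'\}\cup\{a_e:e\in S\}\cup\{b_e:e\notin S\},$$
and let $B_S$ be the ballot with blocks $z>X_S>M\setminus X_S>p$. The sum $K$ of the $B_S$ over a partition of the elements into triples does not depend on the partition.

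Write $T_{a,b}$ for the ballot with $a$ first, $b$ last, and all others tied. Call the following ballots *auxiliary*: those with $p$ alone first and $z$ alone last, the ballot $T_{z,p}$, and the ballots $T_{a,\pi(a)}$ for a fixed cyclic permutation $\pi$ of $M$.

The sum $T_{p,z}+T_{z,p}+\sum_{a\in M}T_{a,\pi(a)}$ is constant. Also, the relabelings of a ballot of the first kind by the powers of $\pi$ sum to $|M|\,T_{p,z}$. So, up to a constant vector, the negative of any auxiliary ballot is a sum of polynomially many auxiliary ballots.

Moreover, $B_S=B_S'-T_{p,z}+T_{z,p}$, where $B_S'$ is the auxiliary ballot obtained by exchanging $p$ and $z$. We can therefore take one ballot $B_S$ for each $S\in\mathcal S$ and add auxiliary ballots to obtain the total $K-k\cdot\mathrm{id}$, up to a constant. Bribing an exact cover to vote $\mathrm{id}$ then ties all candidates.

Conversely, let $R$ be the sum of the $k$ ballots removed by a successful bribery. For a final segment $Y$ of $\mathrm{id}$ not containing $p$, put $\Phi_Y(v)=\sum_{a\in Y}(v_a-v_p)$. The ballot $\mathrm{id}$ minimizes $\Phi_Y$, and $\Phi_Y$ is at most zero on the final scores. Hence $\Phi_Y(R)\ge\Phi_Y(K)$.

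Taking $Y=\{z\}$ shows that each removed ballot is a set ballot $B_S$ or is $T_{z,p}$. Taking $Y=\{z',z\}$ excludes $T_{z,p}$, which gives $z'$ fewer points than $B_S$ does because $s_1>s_{n-1}$. Finally, let $Y$ start at $b_e$. Each $X_S$ contains exactly one candidate of every later pair, so $b_e\in X_S$ for at least $k-1$ removed ballots. Thus each element lies in at most one of the $k$ removed sets, and these sets form an exact cover. ∎

## 4 Related Work

The model is that of Fitzsimmons and Hemaspaandra [6], who proved the plurality CCAV case of Theorem 11. Narodytska and Walsh [17] showed that two-voter Borda manipulation stays hard under the average extension for top orders, where ties occur only at the bottom. Their proof forces complete votes by fixing the last position. That does not prevent ties elsewhere in a weak order, which is why we need Theorem 8. Menon and Larson [16] study weighted manipulation with top orders.

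For total orders, the published dichotomies for pure scoring rules cover CCAV [11], and CCDV and bribery [12]. Theorem 11 shows that all their nontrivial easy cases become hard with averaged ties. Theorem 2 does the same for the manipulation algorithm of [12], apart from plurality.

Several of our tools have precedents. Realizing prescribed score differences by nonmanipulators is standard [2, 4]. Center Sum restricted to total orders is the problem shown hard by Yu, Hoogeveen, and Lenstra [20], and our many fillers with a common target follow the spirit of their construction. Wojtczak [19] used prime denominators to prove strong NP-hardness of problems with rational inputs. The finite-difference step in Lemma 10 is a finite version of the argument of Hall [9] and Ruzsa [18] on congruence-preserving sequences; see also [5]. Hardness of partitioning edges into triangles goes back to Holyer [13].

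## 5 Conclusions and Future Work

With averaged ties, plurality is the only nontrivial pure scoring rule with subexponential scores that is easy for an unweighted coalition to manipulate, unless P = NP. Every nontrivial pure scoring rule is hard to bribe and hard to control by adding or deleting voters.

We have not classified manipulation for rules that violate both size bounds of Theorem 2. Our method meets an obstacle there: once scores may have linearly many bits, nonpolynomial sequences can satisfy all the congruences used in Lemma 10 [5, 9]. We conjecture that the dichotomy still holds. The unique winner model and the classification for each fixed coalition size also remain open. As with other NP-hardness results for manipulation, ours concern the worst case only [8].
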